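# SECOND ORDER NECESSARY CONDITIONS ARE SUFFICIENT FOR ALMOST ALL ROUGH PERTURBATIONS OF A SEMILINEAR CONTROL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study control problems for semilinear equations with a Hölder smoothing solution operator, a compact control set, and finitely many equality and inequality constraints. No convexity, Legendre condition, constraint qualification or switching structure is assumed. The functionals are perturbed by terms linear in the control and in the state; the source term and the constraint levels are perturbed as well. We prove the following for a prevalent set of continuous coefficients of the control terms and almost all values of the other perturbations. A feasible problem has a solution. There are only finitely many Pontryagin extremals, and all are normal. An extremal is a local solution in $L^1$ if and only if a second variation, built from a matrix-valued measure, is nonnegative on the critical directions. In that case the cost grows quadratically in $L^1$. The same holds for Hölder coefficients with a small exponent, whereas for $C^2$ coefficients even existence can fail on an open set of data. The results apply to ordinary, elliptic and parabolic equations in any dimension, provided that the adjoint states are continuous on the control region.

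**Key words.** Second order optimality conditions, generic properties, nonconvex control problems, bang-bang controls, regularization by noise

**AMS subject classifications.** 49K20, 49K15, 49K40, 90C48

## 1. Introduction

Let $X\subset\mathbb R^N$ and $U\subset\mathbb R^k$ be nonempty compact sets, and let $\mu$ be a finite positive Borel measure on $X$. We consider the problem

$$
\text{(P)}\quad\begin{cases}\text{Minimize }F_0(u)\\ u(x)\in U\ \text{ a.e. }x\in X,\\ F_j(u)=c_j,\quad 1\le j\le m_1,\\ F_j(u)\le c_j,\quad m_1<j\le m.\end{cases}
$$

The state $y=y_u\in C(X)^n$ and the functionals are given by

$$y=\beta+S\,b(\cdot,y,u),\tag{1.1}$$

$$F_j(u)=\int_X\big[f_j(x,y,u)+\eta_j\cdot u+\alpha_j\cdot b(x,y,u)\big]\,d\mu+\Psi_j(y).\tag{1.2}$$

In applications, $S$ is the solution operator of a linear differential equation. The nonlinearities $b,f_j,\Psi_j$ are fixed, while

$$\eta=(\eta_0,\dots,\eta_m)\qquad\text{and}\qquad d=(\beta,\alpha_0,\dots,\alpha_m,c)$$

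are perturbations. The function $\beta$ changes the source and the initial or boundary data. For smooth $\alpha_j$, integration by parts turns $\int\alpha_j\cdot b$ into an affine functional of the state, as produced by a change of target.

In finite dimensions, the gap between necessary and sufficient second order conditions is exceptional. Spingarn and Rockafellar [23] showed that, for almost all linear perturbations of a smooth program, every local solution satisfies the constraint qualification, strict complementarity and the sufficient condition. Our goal is a theorem of this strength for (P).

Casas and Tröltzsch [4] brought the second order conditions for problems of this type close to their finite dimensional form. They assume a regularity condition for the constraints, and they require $L^2$-coercivity on an enlarged critical cone. The gap was reduced further under Legendre conditions in [2, 5, 25]. Discontinuous and bang-bang controls can be treated under hypotheses on the switching structure; see [1, 19] for ordinary and [6, 8, 24] for partial differential equations. These hypotheses concern the unknown solution, and smooth perturbations do not enforce them. Singular arcs and nonexistence are stable phenomena, and so is Fuller's chattering [17]. Among generic results, the closest to ours are the well-posedness theorems of Ioffe and Zaslavski [16] and the theorem of Domínguez Corella and Wachsmuth [12] that perturbed affine problems generically have a strict bang-bang global solution.

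We show that these obstructions disappear when $\eta$ is a typical *continuous* function. Under the assumptions (A1)–(A3) below, for a prevalent set of $\eta$ and almost every $d$, we prove the following (Corollary 5.3).

* If (P) is feasible, it has a solution.
* There are finitely many extremals. Each is normal and has a unique, strictly complementary multiplier.
* At each extremal, four properties are equivalent: local optimality in $L^1$, nonnegativity of the second variation on the critical directions, its coercivity there, and quadratic growth in $L^1$.

The second variation contains the curvature of the minimized Hamiltonian, which is a measure. It includes both the classical Hessian and switching terms of the kind found in [8, 19, 24].

Local optimality is understood in $L^1$, or equivalently in any $L^q$ with $q<\infty$, and not in $L^\infty$ as in [4]. The theorem makes no claim about an individual smooth problem, and some roughness of $\eta$ is indispensable (Remark 6.1).

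The main tool is the principle that averaging along an irregular function is smoothing. We borrow it from the regularization of differential equations by noise [7, 10]; its formulation through prevalence is due to Galeati and Gubinelli [14]. Here it turns the discontinuous Pontryagin system into a Lipschitz equation with compact increments, to which we apply an argument in the spirit of Smale [22]. A Lipschitz Sard theorem was used for finite dimensional optimization in [13].

Section 2 contains the smoothing result and the existence theorem. Sections 3 and 4 give second order conditions at regular extremals. In Section 5 we prove that all extremals are regular for almost all data. Section 6 treats the three classes of differential equations considered in [4].

## 2. First Order Conditions and Existence of Solutions

On Euclidean spaces, $|\cdot|$ is the maximum norm and $|\cdot|_2$ the Euclidean norm. We write $\|\cdot\|$ for the supremum norm and $\|\cdot\|_1$ for the norm of $L^1=L^1(X,\mu)$. Integrals are taken over $X$ with respect to $\mu$ unless stated otherwise.

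A *relaxed control* is a measurable family of probability measures $u(x)$ on $U$. Any function of the control value, including its distance to an ordinary control, is then averaged with respect to $u(x)$. Relaxed controls form a compact metrizable set in the weak topology [26]. We assume throughout:

**(A1)** There are $r\in(1,\infty)$ and $\kappa\in(0,1]$ such that $\mu(B)\le C(\operatorname{diam}B)^\kappa$ for all balls $B$, and $S,S^*:(L^r)^n\to C^{0,\kappa}(X)^n$ are bounded linear operators with $\int v'\cdot Sv=\int S^*v'\cdot v$. The data $d$ belong to $\mathcal D=E^{m+2}\times\mathbb R^m$. Here $E$ is a separable Banach space that is continuously embedded in $C^{0,\kappa}(X)^n$, contains the constants, and is dense in $C(X)^n$.

**(A2)** The functions $b,f_j$ and their derivatives up to order two in $(y,u)$ are continuous on $X\times\mathbb R^n\times\mathbb R^k$. The functionals $\Psi_j$ are of class $C^2$ on $C(X)^n$. There are $C^1$ maps $P_j:C(X)^n\to C(X)^n$ with $\Psi_j'(y)Sv=\int P_j(y)\cdot v$.

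**(A3)** For each $\beta\in E$, equation (1.1) has a solution for every relaxed control, with a bound independent of the control. If $a\in(L^\infty)^{n\times n}$ and $a(x)\in\overline{\rm co}\,b_y(x,\mathbb R^n,U)$ a.e., then $z=S(az)$ implies $z=0$.

The operators $S,S^*$ turn weak\* convergence in $L^\infty$ into uniform convergence. For $a$ as in (A3), the Fredholm alternative shows that $I-Sa$ is invertible on $C(X)^n$. So is $I-S^*a^\top$. Indeed, if $p=S^*(a^\top p)$, testing with $az+v$, where $z=S(az+v)$, gives $\int p\cdot v=0$ for all $v$, whence $p=0$. By weak\* compactness, both inverses are uniformly bounded on bounded sets of such $a$.

Subtracting two state equations now gives uniqueness and

$$\|y_u-y_{\bar u}\|\le C\,\big\|S\big(b(\cdot,y_{\bar u},u)-b(\cdot,y_{\bar u},\bar u)\big)\big\|.\tag{2.1}$$

The adjoint state $p_j=p_j(u)$ of $F_j$ is defined by

$$p_j=\alpha_j+P_j(y_u)+S^*\big(f_{j,y}(\cdot,y_u,u)+b_y(\cdot,y_u,u)^\top p_j\big).\tag{2.2}$$

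The quantities $y_u$, $p_j(u)$ and $F_j(u)$ depend continuously on the relaxed control. For $w=(y,p,\lambda)$, with $\lambda\in\mathbb R^{m+1}$, the Hamiltonian is

$$h(x,w,u)=\sum_{j=0}^m\lambda_j\big(f_j(x,y,u)+\eta_j(x)\cdot u\big)+p\cdot b(x,y,u).$$

We often omit $x$. Fix $\bar u$ and $\lambda$, and put $\bar y=y_{\bar u}$, $\bar w=(\bar y,\sum\lambda_jp_j(\bar u),\lambda)$ and $\delta y=y_u-\bar y$. Testing (2.2) with $b(y_u,u)-b(\bar y,\bar u)$ and expanding in $y$, we obtain

$$
\begin{aligned}\sum_j\lambda_j\big(F_j(u)-F_j(\bar u)\big)={}&\int[h(\bar w,u)-h(\bar w,\bar u)]+\int[h_y(\bar w,u)-h_y(\bar w,\bar u)]\cdot\delta y\\&+\frac12\int h_{yy}(\bar w,u)\,\delta y^2+\frac12\sum_j\lambda_j\Psi_j''(\bar y)\,\delta y^2+o(\|\delta y\|^2).\end{aligned}\tag{2.3}
$$

A feasible control $\bar u$ is an *extremal* with *multiplier* $\lambda\ne0$ if

* $\lambda_0\ge0$, and $\lambda_j\ge0$, $\lambda_j(F_j(\bar u)-c_j)=0$ for $j>m_1$;
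* $h(x,\bar w(x),\bar u(x))=\min_Uh(x,\bar w(x),\cdot)$ a.e.

It is *normal* if all its multipliers have $\lambda_0>0$.

By (A1), $(Sv)(x)=\int G_xv$, where $x\mapsto G_x$ is $\kappa$-Hölder with values in $L^{r'}$. Likewise, $S^*$ has a kernel $G_x^*$. We include the standard proof of Pontryagin's principle by diffuse perturbations; cf. [18].

**Lemma 2.1.** *Every $L^1$-local solution of* (P), *and every solution of the relaxed problem, is an extremal.*

*Proof.* Equip the ordinary, respectively relaxed, controls with the complete metric $\mu\{u\ne u'\}$. Let $\Phi_i(u)$ be the Euclidean distance of

$$\big(F_0(u)-F_0(\bar u)+i^{-2},\,F_1(u)-c_1,\dots,F_m(u)-c_m\big)$$

to $\mathbb R_-\times\{0\}^{m_1}\times\mathbb R_-^{m-m_1}$. It is positive on a fixed ball around the solution $\bar u$, and $\Phi_i(\bar u)=i^{-2}$. Ekeland's principle gives $u_i\to\bar u$ minimizing $\Phi_i(u)+\mu\{u\neq u_i\}/i$ on that ball. Let $\lambda^i$ be the gradient of the distance function at the corresponding point; it is a unit vector.

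Fix a control $u$. By Lyapunov's theorem there is a set $A_\varepsilon$ with $\int_{A_\varepsilon}g=\varepsilon\int g$ for any finitely many prescribed $g\in L^1$. We prescribe the constant $1$, an $\varepsilon$-net of $\{|G_x|\}$ in $L^1$, and the Hamiltonian differences between $u$ and $u_i$ for the $m+1$ functionals. Replace $u_i$ by $u$ on $A_\varepsilon$. By (2.1) the state changes by $O(\varepsilon)$, so all terms on the right of (2.3) except the first are $O(\varepsilon^2)$. Letting $\varepsilon\to0$ yields

$$\int[h(w_i,u)-h(w_i,u_i)]\ge-\mu(X)/i,$$

where $w_i$ corresponds to $(u_i,\lambda^i)$. A limit point of $\lambda^i$ satisfies the sign and complementarity conditions and the integrated minimum condition. Measurable selection gives the pointwise one. ∎

We now specify the property required of $\eta$. It involves two families that do not depend on $\eta$ or $d$.

Let $K_1\subset C(X)^n$ be the closure of the union of the unit ball of $E$ and the images under $S,S^*$ of the unit ball of $L^\infty$. Put

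$$K_{R+1}=\{t(v+v'):|t|\le1,\ v,v'\in K_R\}\cup\bigcup_jP_j(K_R),\qquad \mathcal W_R=K_R^2\times\{1/R\le|\lambda|\le R\}.$$

These sets are compact and increasing. For fixed $d$, all states and adjoint states lie in one $K_R$. The usual entropy bound for Hölder balls, and the Lipschitz continuity of $P_j$ on compact sets, show that $\mathcal W_R$ has an $\varepsilon$-net with at most $\exp(C_R\varepsilon^{-N/\kappa})$ points.

Next choose kernels $G^l$, continuous on $X\times X$, with $\sup_x\|G_x-G_x^l\|_{L^{r'}}\le l^{-2}$. To obtain them, approximate finitely many $G_x$ by continuous functions and combine these by a smooth partition of unity of mesh size $cl^{-2/\kappa}$. Then $x\mapsto G_x^l\in L^{r'}$ has Lipschitz constant $O(l^{2/\kappa})$. Do the same for $G^*$, and set

$$\mathcal G=\{1\}\cup\big\{\,l|G_x-G_x^l|,\ l|G_x^*-G_x^{*l}|:\ x\in X,\ l\ge1\big\}.$$

This set is bounded in $L^{r'}$. Its $\varepsilon$-covering number in $L^1$ is polynomial in $1/\varepsilon$, because the elements with index $l$ have norm $O(1/l)$.

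Let $H(x,w,\xi)$ be the minimum over $U$ of the Hamiltonian at $w(x)$, with $\eta(x)$ replaced by $\xi\in\mathbb R^{(m+1)k}$. It is concave in $\xi$. Summing over the coordinate vectors $\mathbf e_i$, define

$$\rho_{w,t}(x)=\frac1{t^2}\sum_i\big[2H(x,w,\eta(x))-H(x,w,\eta(x)+t\mathbf e_i)-H(x,w,\eta(x)-t\mathbf e_i)\big]\ge0.$$

We call $\eta\in C(X)^{(m+1)k}$ *regularizing* if

$$\sup\Big\{\int g\,\rho_{w,t}:\ g\in\mathcal G,\ w\in\mathcal W_R,\ t>0\Big\}<\infty\qquad\text{for every }R.\tag{2.4}$$

A Borel subset of a Banach space is *prevalent* [15] if some Radon probability measure gives full measure to all its translates. Prevalent sets are dense. We write $C^{0,0}=C$.

**Theorem 2.2.** *There is $\gamma_0=\gamma_0(N,r,\kappa)>0$ such that, for $0\le\gamma<\gamma_0$, the regularizing functions are prevalent in $C^{0,\gamma}(X)^{(m+1)k}$.*

*Proof.* The supremum in (2.4) is lower semicontinuous in $\eta$, so the set is Borel.

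(i) *A random field.* Choose $\chi\in C_c^\infty(\mathbb R^N)$ with $\sum_{a\in\mathbb Z^N}\chi(x-a)^2=1$. Let $Y_{\nu,a}$ be independent standard Gaussian vectors in $\mathbb R^{(m+1)k}$. Let $\varsigma(s)=s/\sqrt{1+s^2}$ act componentwise, and put

$$L=\frac r\kappa\Big(6+\frac{3N}\kappa\Big),\qquad Z_\nu(x)=\varsigma\Big(\sum_a\chi(2^{L\nu}x-a)Y_{\nu,a}\Big),\qquad Z=\sum_{\nu\ge1}2^{-\nu}Z_\nu.$$

We have $|Z_\nu|\le1$ and $\mathbb E\operatorname{Lip}(Z_\nu)\le C2^{L\nu}\sqrt\nu$. By interpolation, $Z\in C^{0,\gamma}$ almost surely for all $\gamma<\gamma_0:=1/L$. Its law is a Radon measure on each of these spaces, by compact embedding.

The vector $Z_\nu(x)$ has a $C_c^\infty$ density that does not depend on $\nu$ or $x$. Hence $\sum_{\nu'>\nu}2^{-\nu'}Z_{\nu'}(x)$ has a smooth density $\vartheta_\nu$, independent of $x$ and supported in $\{|s|\le2^{-\nu}\}$, with $\|D^2\vartheta_\nu\|_{L^1}\le C4^\nu$.

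(ii) *A martingale.* Fix any continuous $\eta^0$ and any $R$; the constants below may depend on both. For $g\in\mathcal G$, $w\in\mathcal W_R$ and $|\xi|\le1$, set

$$H_\nu(x,w,\cdot)=\int H(x,w,\cdot+s)\,\vartheta_\nu(s)\,ds,\qquad A_\nu(g,w,\xi)=\int g\,H_\nu\Big(x,w,\eta^0+\sum_{\nu'\le\nu}2^{-\nu'}Z_{\nu'}+\xi\Big)d\mu.$$

On bounded sets, $H$ is bounded and Lipschitz in $(w,\xi)$. Thus $\partial_{\xi_i}^2H_\nu$ has bound and Lipschitz constant $C4^\nu$ there. Consequently

$$\Delta_\nu=\partial_{\xi_i}^2(A_\nu-A_{\nu-1})$$

is $C4^\nu$-Lipschitz in $(g,w,\xi)$, where $g$ is measured in $L^1$.

Fix $(g,w,\xi)$ and condition on $Z_1,\dots,Z_{\nu-1}$. Then $\Delta_\nu$ has mean zero. As a function of $(Y_{\nu,a})_a$, its Euclidean Lipschitz constant is at most

$$C4^\nu\Big(\sum_a\Big(\int g\,|\chi(2^{L\nu}x-a)|\Big)^2\Big)^{1/2}\le C4^\nu2^{-L\nu\kappa/(2r)}.$$

Indeed, the inner integrals have bounded sum, and each is $O(2^{-L\nu\kappa/r})$ by Hölder's inequality and (A1).

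(iii) *A uniform bound.* By Gaussian concentration [3], the largest absolute value of $J$ centered $\ell$-Lipschitz functions of a standard Gaussian vector has expectation at most $C\ell\sqrt{\log(2J)}$. We apply this on an $8^{-\nu}$-net of the triples $(g,w,\xi)$ and get

$$\mathbb E\sup|\Delta_\nu|\le C2^{-\nu}+C4^\nu\,2^{-L\nu\kappa/(2r)}\,8^{\nu N/(2\kappa)}\le C2^{-\nu}.$$

Almost surely, therefore, $\partial_{\xi_i}^2A_\nu$ is bounded uniformly in $\nu,g,w,\xi$. Since $A_\nu\to\int gH(x,w,\eta^0+Z+\xi)$, the same bound holds for the second difference quotients of the limit. This is (2.4) for $\eta=\eta^0+Z$ and $t\le1$. For $t>1$ we have $\rho_{w,t}\le C/t$. ∎

*From now until the end of Section 5, $\eta$ is regularizing.*

**Lemma 2.3.** *Let $w\in\mathcal W_R$. For a.e. $x$, the function $h(x,w(x),\cdot)$ has a unique minimizer $u_w(x)$ on $U$. Put $e_w(x,u)=h(x,w(x),u)-\min_Uh(x,w(x),\cdot)$. With constants uniform on $\mathcal W_R$, the following hold.*

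(a) *Every relaxed control satisfies $\|u-u_w\|_1^2\le C\int e_w(u)$.*

(b) *If $u\in U$, $t>0$ and $e_w(x,u)\le t|u-u_w(x)|$, then $|u-u_w(x)|\le4R^2t\,\rho_{w,2Rt}(x)$.*

(c) *If $w'\in\mathcal W_R$ and $t=\|w'-w\|>0$, then $|u_{w'}-u_w|\le Ct\,\rho_{w,C't}$. In particular, $\|u_{w'}-u_w\|_1\le C\|w'-w\|$.*

*Proof.* Given $u,u'\in U$, take the term of $\rho_{w,t}$ that corresponds to the largest components of $\lambda$ and of $u-u'$. Use $u$ and $u'$, in the appropriate order, as competitors in its two shifted minima. This gives

$$t|\lambda|\,|u-u'|\le e_w(x,u)+e_w(x,u')+t^2\rho_{w,t}(x).\tag{2.5}$$

The diameter of the set of minimizers is thus at most $Rt\rho_{w,t}$, whose integral tends to zero with $t$. This proves uniqueness.

Now take $u'=u_w(x)$. Integrating and optimizing in $t$ gives (a). Replacing $t$ by $2Rt$ gives (b). Finally, the minimality of $u_{w'}$ and the boundedness of $h_{wu}$ imply $e_w(u_{w'})\le C\|w'-w\|\,|u_{w'}-u_w|$, so (c) follows from (b). ∎

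**Theorem 2.4.** *For regularizing $\eta$ and every $d\in\mathcal D$, all extremals of the relaxed problem are ordinary controls. If* (P) *is feasible, it has a solution.*

*Proof.* The triple $\bar w$ of an extremal belongs to some $\mathcal W_R$, so the control equals $u_{\bar w}$. The relaxed problem has a solution by compactness, and this solution is an extremal by Lemma 2.1. ∎

Suppose, for instance, that $U$ is a nondegenerate interval and $h$ is affine in $u$. Moving the control to the opposite bound on $\{|h_u|\le t\}$ and using (a), we find

$$\mu\{x:|h_u(x,w(x))|\le t\}\le Ct\qquad(w\in\mathcal W_R).\tag{2.6}$$

Thus the structural assumption of the bang-bang theory in [6] holds at every extremal.

We call a family of functions *dominated* if, for fixed $C$ and $R$, each member satisfies $|v|\le C(1+\rho_{w,t})$ for some $w\in\mathcal W_R$ and $t>0$. Such a family is bounded in $L^1$. Let $S^l$ be the operator with kernel $G^l$. For a vector measure $\sigma$, put $S\sigma=\lim_lS^l\sigma$ whenever this limit exists in $C(X)^n$. Define $S^*\sigma$ in the same way.

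**Lemma 2.5.** *The operators $S,S^*$ map dominated families into relatively compact subsets of $C(X)^n$. If $(v_i)$ is dominated and $v_i\mu\overset*\rightharpoonup\sigma$, then $Sv_i\to S\sigma$ and $S^*v_i\to S^*\sigma$ uniformly.*

*Proof.* By (2.4), $\|Sv-S^lv\|\le C/l$ on a dominated family. Each $S^l$ maps weak\* convergent sequences of measures into uniformly convergent sequences. Both assertions follow, and $S^*$ is treated alike. ∎

In particular, the duality identities in (A1) and (A2) extend to such limit measures. Thus $S\sigma$ solves the linear equation with datum $\sigma$ in the sense of transposition.

## 3. Necessary Optimality Conditions

Let $\bar u$ be an extremal with a multiplier $\bar\lambda$ such that $\bar\lambda_0=1$, and let $\bar w=(\bar y,\bar p,\bar\lambda)$. Constraints inactive at $\bar u$ remain so in an $L^1$-neighbourhood. We delete them and assume that all $m$ constraints are active.

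The component $\lambda_0$ is now fixed. Variations of $w$ therefore belong to $W=C(X)^{2n}\times\mathbb R^m$, in which $W_E=E^2\times\mathbb R^m$ is dense. A bar denotes evaluation at $(\bar w,\bar u)$. Put

$$e=e_{\bar w},\qquad\mathcal E(u)=\int e(u),\qquad D(x,u)=h_w(x,\bar w,u)-h_w(x,\bar w,\bar u),$$

$$\omega(x,q)=\max_{u\in U}\,[\,q\cdot D(x,u)-e(x,u)\,]\ge0,\qquad q\in\mathbb R^{2n+m}.$$

The components $D^y,D^p,D^\lambda$ are the increments of $h_y$, of $b$, and of $(f_j+\eta_j\cdot u)_{j\ge1}$. We have $|D(x,u)|\le C|u-\bar u(x)|$.

A symmetric matrix-valued measure $M$ is the *curvature measure* of the extremal if

$$t^{-2}\omega(\cdot,tq)\,\mu\ \overset*\rightharpoonup\ \tfrac12\,q^\top Mq\qquad\text{as }t\downarrow0,\text{ for all }q\in\mathbb R^{2n+m}.\tag{3.1}$$

It is positive semidefinite. For continuous $\phi,\phi'$ we write $\langle\phi,\phi'\rangle_M=\int\phi^\top dM\,\phi'$, with associated seminorm $\|\phi\|_M$. By the Cauchy–Schwarz inequality, $\|\phi\|_M=0$ implies $M\phi=0$.

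**Lemma 3.1.** *Let $t_i\downarrow0$, $\varepsilon_i\to0$ and $\phi\in W$. Suppose that the relaxed control $u_i(x)$ is concentrated a.e. on the minimizers of*

$$e(x,u)-t_i\phi(x)\cdot D(x,u)+R_i(x,u),\qquad|R_i(x,u)|\le\varepsilon_it_i|u-\bar u(x)|.\tag{3.2}$$

*Then $|u_i-\bar u|/t_i$ is dominated, and the minimal value in* (3.2) *equals $-\omega(\cdot,t_i\phi)+o(t_i^2)$ in $L^1$. If $M$ exists, then*

$$t_i^{-1}D(u_i)\,\mu\overset*\rightharpoonup M\phi,\qquad t_i^{-2}\mathcal E(u_i)\to\tfrac12\|\phi\|_M^2.\tag{3.3}$$

*Proof.* Comparison with $\bar u(x)$ shows that every minimizer, with or without the term $R_i$, satisfies $e\le Ct_i|u-\bar u|$. By Lemma 2.3(b), $|u-\bar u|\le Ct_i\rho_{\bar w,C't_i}$ at all these points. Hence $|R_i|\le C\varepsilon_it_i^2\rho_{\bar w,C't_i}$ there. This proves the first two assertions.

The functions $q\mapsto t^{-2}\omega(x,tq)$ are convex. By (2.5), they are bounded on any fixed ball by $C\rho_{\bar w,C't}(x)$. Their Lipschitz constants on a smaller ball therefore have bounded integrals. Freezing a continuous function $\psi$ on the supports of a fine partition of unity, we deduce from (3.1) that

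$$t^{-2}\int\omega(x,t\psi(x))\to\tfrac12\|\psi\|_M^2\qquad\text{for all }\psi\in C(X)^{2n+m}.$$

It follows that

$$t_i^{-2}\int[t_i\phi\cdot D(u_i)-e(u_i)]\to\tfrac12\|\phi\|_M^2.\tag{3.4}$$

With $\phi+s\psi$ in place of $\phi$ and the same $u_i$, the upper limit of the left side is at most $\frac12\|\phi+s\psi\|_M^2$. Subtract (3.4), divide by $s$, and let $s\to0$ from both sides. This gives the first limit in (3.3). The second follows from (3.4). ∎

Since $h_{wu}$ is continuous, the lemma applies whenever $u_i$ minimizes $h(\bar w-t_i\psi_i,\cdot)$ and $\psi_i\to\phi$ in $W$. Put

$$\phi_j=(0,p_j(\bar u),\mathbf e_j)\in W\quad(1\le j\le m),\qquad \mathcal L=\sum_j\bar\lambda_jF_j,\quad\Psi=\sum_j\bar\lambda_j\Psi_j,\quad P=\sum_j\bar\lambda_jP_j.$$

**Lemma 3.2.** *Let $t_i\downarrow0$, let $|u_i-\bar u|/t_i$ be dominated, and let $t_i^{-1}D(u_i)\mu\overset*\rightharpoonup\sigma=(\sigma^y,\sigma^p,\sigma^\lambda)$. Put $y_i=y_{u_i}$ and $\tilde p_i=\sum\bar\lambda_jp_j(u_i)$. Then $(y_i-\bar y)/t_i\to z$ and $(\tilde p_i-\bar p)/t_i\to\pi$ uniformly, where*

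$$z=S(\bar b_yz)+S\sigma^p,\qquad\pi=P'(\bar y)z+S^*(\bar b_y^\top\pi+\bar h_{yy}z)+S^*\sigma^y.\tag{3.5}$$

*Moreover, $(F_j(u_i)-c_j)/t_i\to\int\phi_j\cdot d\sigma$ for $j\ge1$, and*

$$\frac{\mathcal L(u_i)-\mathcal L(\bar u)-\mathcal E(u_i)}{t_i^2}\to\int z\cdot d\sigma^y+\frac12\int\bar h_{yy}z^2+\frac12\Psi''(\bar y)z^2.\tag{3.6}$$

*Proof.* We have $\|u_i-\bar u\|_1=O(t_i)$ and

$$y_i-\bar y=S\big(a_i(y_i-\bar y)+D^p(u_i)\big),$$

where the averaged derivatives $a_i$ tend to $\bar b_y$ in $L^r$. Hence $Sa_i\to S\bar b_y$ in operator norm, and Lemma 2.5 gives the first limit. Next, $\tilde p_i-\bar p$ equals $P(y_i)-P(\bar y)$ plus the image under $S^*$ of

$$b_y(y_i,u_i)^\top(\tilde p_i-\bar p)+[h_y(y_i,\bar p,\bar\lambda,u_i)-h_y(\bar w,u_i)]+D^y(u_i).$$

The bracket, divided by $t_i$, tends to $\bar h_{yy}z$ in $L^r$, so the same argument gives the second limit. The remaining assertions follow from (2.3), applied to the single functionals and to $\mathcal L$. ∎

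Assume that $M$ exists. For $\phi\in W$, let $(z,\pi)$ solve (3.5) with $\sigma=M\phi$, and put $\mathcal A\phi=(z,\pi,0)$. By Lemma 3.1 with $R_i=0$, the measures $M\phi$ with $\|\phi\|\le1$ are limits from one dominated family. Hence $\phi\mapsto(S\sigma^p,S^*\sigma^y)$ and $\mathcal A$ are bounded linear maps on $W$.

We define the *second variation* and the *critical subspace* by

$$Q(\phi)=\|\phi\|_M^2+2\int z\cdot d\sigma^y+\int\bar h_{yy}z^2+\Psi''(\bar y)z^2,\tag{3.7}$$

$$C_{\bar u}=\{\phi\in W:\ \langle\phi_j,\phi\rangle_M=0,\ 1\le j\le m\}.$$

Testing the equation for $\pi$ with $\bar b_yz\,\mu+\sigma^p$ shows that

$$Q(\phi)=\langle\phi+\mathcal A\phi,\phi\rangle_M.\tag{3.8}$$

To see the relation with the classical theory, suppose that $\bar u(x)$ is a unique, interior, nondegenerate minimizer for every $x$. Then $M=\bar h_{wu}\bar h_{uu}^{-1}\bar h_{uw}\,\mu$, and $Q(\phi)$ is the Hessian of the Lagrangian used in [4], evaluated in the direction $\bar h_{uu}^{-1}\bar h_{uw}\phi$. For a scalar bang-bang problem, in contrast, $M$ is carried by the zeros of the switching function.

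**Definition 3.3.** The extremal is *regular* if the following hold.

(R1) Every multiplier of $\bar u$ is a positive multiple of $\bar\lambda$, and $\bar\lambda_j>0$ for all active inequalities.

(R2) The curvature measure exists.

(R3) If $\phi\in C_{\bar u}$ and $s\in\mathbb R^m$ satisfy the Jacobi equation

$$\phi+\mathcal A\phi+\sum_{j=1}^ms_j\phi_j=0,\tag{3.9}$$

then $\phi=0$.

**Theorem 3.4.** *Let $\bar u$ be a regular extremal and let $\delta\ge0$. Suppose that $F_0(u)\ge F_0(\bar u)+\delta\mathcal E(u)$ for all feasible $u$ in an $L^1$-neighbourhood of $\bar u$. Then*

$$Q(\phi)\ge\delta\|\phi\|_M^2\qquad\forall\phi\in C_{\bar u}.$$

*Proof.* The functionals $\langle\phi_j,\cdot\rangle_M$ are linearly independent. Indeed, if a combination with coefficients $s_j$ vanishes, then $\phi=-\sum s_j\phi_j$ has $M\phi=0$ and solves (3.9). So $\phi=0$, and its last component gives $s=0$.

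Choose $\psi_l\in W_E$ with $\langle\phi_j,\psi_l\rangle_M=\delta_{jl}$. Correcting approximations by these functions shows that $C_{\bar u}\cap W_E$ is dense in $C_{\bar u}$. We may therefore assume $\phi\in W_E$.

For $|s|\le1$ and small $t>0$, let $u(t,s)=u_w$ with $w=\bar w-t(\phi+\sum s_l\psi_l)$. By Lemma 2.3(c), the map

$$s\mapsto\big((F_j(u(t,s))-c_j)/t\big)_{j=1}^m$$

is continuous. By Lemmas 3.1 and 3.2, applied to arbitrary sequences $t_i\downarrow0$ and $s^i\to s$, it converges uniformly to the identity. Brouwer's theorem gives zeros $s(t)\to0$.

The controls $u_t=u(t,s(t))$ satisfy all constraints with equality and tend to $\bar u$ in $L^1$. By (3.3) and (3.6),

$$F_0(u_t)-F_0(\bar u)=\tfrac12t^2Q(\phi)+o(t^2),\qquad\mathcal E(u_t)=\tfrac12t^2\|\phi\|_M^2+o(t^2).$$

The assertion follows. ∎

## 4. Sufficient Optimality Conditions

We keep the notation of Section 3. Deleting inactive constraints only enlarges the feasible set, so it is harmless here too.

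**Theorem 4.1.** *Let $\bar u$ be a regular extremal with $Q\ge0$ on $C_{\bar u}$. Then there are $\delta,\varepsilon>0$ such that*

$$F_0(u)\ge F_0(\bar u)+\delta\,\mathcal E(u)\tag{4.1}$$

*for every feasible $u$ with $\|y_u-\bar y\|\le\varepsilon$.*

Arbitrary competitors need not form a dominated family. We therefore replace them by solutions of auxiliary problems, as in the selection principle of [9]. This is why no restriction on the dimension appears.

*Proof.* We first show that, for some $\delta>0$, (4.1) holds for all feasible $u$ with $\mathcal E(u)\le\delta$. Suppose that this fails for a sequence $\delta_i\downarrow0$.

(i) *Selection of competitors.* Minimize $F_0-\delta_i\mathcal E$ over the feasible relaxed controls with $\mathcal E\le\delta_i$. A solution $u_i$ exists, and

$$F_0(u_i)-F_0(\bar u)<\delta_i\mathcal E(u_i).\tag{4.2}$$

Thus $u_i\ne\bar u$, while $\|u_i-\bar u\|_1\to0$ by Lemma 2.3(a). The integrand $e$ satisfies (A2), so Lemma 2.1 applies. It gives a unit vector $(\lambda^i,\tau_i)$, with $\tau_i\ge0$, such that $u_i(x)$ is concentrated on the minimizers of

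$$h(x,y_i,p^i,\lambda^i,\cdot)+(\tau_i-\delta_i\lambda_0^i)\,e(x,\cdot),\qquad y_i=y_{u_i},\quad p^i=\sum_j\lambda_j^ip_j(u_i).\tag{4.3}$$

(ii) *Normalization.* Pass to a subsequence with $(\lambda^i,\tau_i)\to(\lambda,\tau)$. The vector $\lambda+\tau\bar\lambda$ is nonzero: its zeroth component is positive if $\tau>0$, and $\lambda\ne0$ otherwise. Passing to the limit in the integrated minimum condition shows that it is a multiplier of $\bar u$. By (R1), $\lambda=\lambda_0\bar\lambda$ and $\lambda_0+\tau>0$.

We may therefore rescale so that $\lambda_0^i+\tau_i-\delta_i\lambda_0^i=1$. Then

$$\theta_i:=\lambda_0^i\to\theta\in[0,1],\qquad s_j^i:=\lambda_j^i-\theta_i\bar\lambda_j\to0\quad(j\ge1).$$

Put

$$q_i=\big(\theta_i(y_i-\bar y),\,p^i-\theta_i\bar p,\,s^i\big)=\theta_i\big(y_i-\bar y,\,\tilde p_i-\bar p,\,0\big)+\sum_{j\ge1}s_j^i\big(0,p_j(u_i),\mathbf e_j\big),$$

and $t_i=\|q_i\|$, so that $t_i\to0$. The Hamiltonian is linear in $(p,\lambda)$, and $y_i\to\bar y$. Hence, up to a term independent of $u$, the function (4.3) equals

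$$e(x,u)+q_i(x)\cdot D(x,u)+R_i(x,u),\qquad|R_i|\le\varepsilon_it_i|u-\bar u|,\quad\varepsilon_i\to0.\tag{4.4}$$

In particular $t_i>0$, since $u_i\ne\bar u$.

(iii) *The limit equation.* By (4.4) and Lemma 2.3(b), $|u_i-\bar u|/t_i$ is dominated. Along a subsequence, $t_i^{-1}D(u_i)\mu\overset*\rightharpoonup\sigma$ and $s^i/t_i\to s$. Lemma 3.2 gives

$$q_i/t_i\to\theta(z,\pi,0)+\sum_js_j\phi_j=:-\phi,\qquad\|\phi\|=1.$$

Now Lemma 3.1 applies to (4.4). It yields $\sigma=M\phi$ and $\mathcal E(u_i)=O(t_i^2)$. Therefore

$$\phi+\theta\mathcal A\phi+\sum_js_j\phi_j=0.\tag{4.5}$$

By (3.6) and (4.2), $\sum_{j\ge1}\bar\lambda_j(F_j(u_i)-c_j)\ge-Ct_i^2$. Every summand is nonpositive. Strict complementarity thus gives $F_j(u_i)-c_j=O(t_i^2)$ for all $j\ge1$, and so $\phi\in C_{\bar u}$.

(iv) *The contradiction.* Pairing (4.5) with $\phi$ and using (3.8), we get

$$(1-\theta)\|\phi\|_M^2+\theta\,Q(\phi)=0.$$

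Both terms are nonnegative. Hence either $\theta=1$, or $M\phi=0$ and consequently $\mathcal A\phi=0$. In both cases (4.5) is the Jacobi equation (3.9). This contradicts (R3).

(v) *The neighbourhood.* Let $\delta$ be the constant just obtained, and let $u$ be feasible with $\mathcal E(u)>\delta$ and $\|y_u-\bar y\|\le\varepsilon$. For small $\varepsilon$, (2.3) gives

$$F_0(u)-F_0(\bar u)\ge\mathcal L(u)-\mathcal L(\bar u)\ge\mathcal E(u)-C\varepsilon\ge\tfrac12\mathcal E(u).$$

This proves (4.1) with the constant $\min\{\delta,1/2\}$. ∎

**Corollary 4.2.** *At a regular extremal $\bar u$, the following statements are equivalent.*

(a) *$\bar u$ is a local solution of* (P) *in $L^1$.*

(b) *$Q(\phi)\ge0$ for all $\phi\in C_{\bar u}$.*

(c) *There is $\delta>0$ with $Q(\phi)\ge\delta\|\phi\|_M^2$ for all $\phi\in C_{\bar u}$.*

(d) *There are $\delta,\varepsilon>0$ with $F_0(u)\ge F_0(\bar u)+\delta\|u-\bar u\|_1^2$ for all feasible $u$ such that $\|y_u-\bar y\|\le\varepsilon$.*

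*Proof.* Theorem 3.4 gives (a)⇒(b). If (b) holds, then so does (4.1). This implies (c) by Theorem 3.4, and (d) by Lemma 2.3(a). The implication (c)⇒(b) is trivial, and (d)⇒(a) follows from (2.1). ∎

## 5. Verification of Regularity for Almost All Data

A Gaussian measure on a separable Banach space is *nondegenerate* if every nonzero continuous linear functional has positive variance. *Almost every* will mean almost everywhere for each such measure.

**Theorem 5.1.** *Let $\eta$ be regularizing. For almost every $d\in\mathcal D$, problem* (P) *has finitely many extremals, and all are normal and regular.*

The proof uses the following Lipschitz version of the Sard–Smale theorem.

**Lemma 5.2.** *Let $B=C(X)^{n'}\times\mathbb R^m$, let $K\subset B$ be compact, and let $\Lambda\subset\mathbb R^m$ be a closed null set. Let $\mathcal K:K\to B$ be a map whose difference quotients $(\mathcal K(\xi)-\mathcal K(\xi'))/\|\xi-\xi'\|$ form a relatively compact set. Let $\Gamma_1,\Gamma_2,\dots$ be real Lipschitz functions on $K$. These maps have Lipschitz extensions to $B$ such that, for almost every $d\in B$, every solution $\xi\in K$ of $\xi-\mathcal K(\xi)=d$ has the following properties:*

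* *its last component is not in $\Lambda$;*
* *$\mathcal K$ and all $\Gamma_i$ are Gâteaux differentiable at $\xi$, and $I-\mathcal K'(\xi)$ is invertible;*
* *it is isolated among the solutions in $K$.*

*Proof.* (i) *Extension.* Consider the operators that act as $v\mapsto\sum_av(x_a)\chi_a$ on $C(X)^{n'}$, where $(\chi_a)$ is a finite partition of unity and $x_a\in\operatorname{supp}\chi_a$, and as the identity on $\mathbb R^m$. They have norm at most one and approximate the identity uniformly on compact sets.

Put $T_0=\mathcal K$, $\mathcal K_i=\Pi_iT_i$ and $T_{i+1}=T_i-\mathcal K_i$. The values and the difference quotients of each $T_i$ are relatively compact. We can therefore choose the operator $\Pi_i$ of the above type so that $T_{i+1}$ has supremum and Lipschitz constant at most $2^{-i-3}$.

Extend the scalar coefficients of each $\mathcal K_i$, and the functions $\Gamma_i$, by McShane's theorem, preserving their bounds. Then $\mathcal K=\sum_i\mathcal K_i$ is defined on $B$, and each term has finite dimensional range. The terms with $i\ge1$ have last component zero, and their Lipschitz constants sum to at most $1/4$.

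(ii) *Reduction to finite dimensions.* Fix a nondegenerate Gaussian measure $\mathbb G$. Its Cameron–Martin space is dense in $B$, and translations by its elements preserve null sets [3]. Approximate the finitely many vectors spanning the range of $\mathcal K_0$ by Cameron–Martin vectors with the same last components. We obtain $\mathcal K=A+T$, where $A$ is Lipschitz with values in a finite dimensional subspace $V$ of the Cameron–Martin space. The map $T$ has last component zero. It is a series of maps with finite dimensional ranges, whose Lipschitz constants sum to at most $1/2$.

Hence $\Theta=(I-T)^{-1}$ is bi-Lipschitz and preserves the last component. Moreover,

$$\Phi:=(I-\mathcal K)\circ\Theta=I-A\circ\Theta$$

maps every coset of $V$ into itself.

(iii) *The exceptional set.* A real Lipschitz function on a separable Banach space is Gâteaux differentiable outside a Borel set that is null for all nondegenerate Gaussian measures [21]. Choose a Borel $\mathbb G$-null set $\mathcal N_0$ containing all points with last component in $\Lambda$, outside which the compositions with $\Theta$ of $A$, of the $\Gamma_i$ and of all terms of $T$ are differentiable. Let $\mathcal N_1$ be the set of remaining points at which $\Phi'|_V$ is singular.

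By Fubini's theorem, a universally measurable set is $\mathbb G$-null exactly when it meets $\zeta+V$ in a Lebesgue null set for $\mathbb G$-almost every $\zeta$. On each coset where $\mathcal N_0$ is null, the area formula shows that $\Phi(\mathcal N_0\cup\mathcal N_1)$ is null. This image is analytic, hence universally measurable. It is therefore $\mathbb G$-null.

(iv) *Conclusion.* For $d$ outside this image, every solution is of the form $\xi=\Theta(\zeta)$ with $\zeta\notin\mathcal N_0\cup\mathcal N_1$. Since $\Theta=I+T\circ\Theta$, the derivative $\Theta'(\zeta)$ exists and is a compact perturbation of the identity. It is bounded below, and thus invertible.

For Lipschitz maps, Gâteaux derivatives can be computed along any curve with the given tangent. Using the curves $t\mapsto\Theta(\zeta+tv)$, we see that $\mathcal K$ and the $\Gamma_i$ are differentiable at $\xi$, with $(I-\mathcal K'(\xi))\Theta'(\zeta)=\Phi'(\zeta)$. The last operator is a finite rank perturbation of the identity. Its kernel lies in $V$ and is therefore trivial, so it is invertible.

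Finally, suppose that other solutions $\xi_i\in K$ converge to $\xi$. The vectors $(\xi_i-\xi)/\|\xi_i-\xi\|$ are difference quotients of $\mathcal K$. A limit point is then a unit vector in the kernel of $I-\mathcal K'(\xi)$, which is impossible. ∎

*Proof of Theorem 5.1.* There are finitely many possible active sets. In steps (i)–(iii) we fix one and delete the other constraints, together with their data. We also fix $\lambda_0\in\{0,1\}$ and write $\lambda=(\lambda_0,\lambda')$.

(i) *The optimality system.* With $g=(g^y,g^p,g^\lambda)$ and $j\ge1$ in the last components, put

$$\mathcal B(w)=\Big(y-\beta,\ \ p-\sum_{j=0}^m\lambda_j(\alpha_j+P_j(y)),\ \ (c_j-\Psi_j(y))_j\Big),$$

$$\mathcal Sg=\Big(Sg^p,\ \ S^*g^y,\ \ \big(\textstyle\int(g^\lambda_j+\alpha_j\cdot g^p)\big)_j\Big).$$

Every extremal with the chosen active set and value of $\lambda_0$ satisfies

$$\mathcal R(w):=\mathcal B(w)-\mathcal S\,h_w(w,u_w)=0.$$

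To move the data to the right-hand side, we introduce $\xi=(y,a_0,\dots,a_m,\lambda')$ and

$$w=w(\xi)=\Big(y,\ \sum_j\lambda_j(a_j+P_j(y)),\ \lambda\Big).$$

Define $\Xi(\xi)=(\hat\beta,\hat\alpha_0,\dots,\hat\alpha_m,\hat c)$ by

$$\hat\beta=y-Sb(y,u_w),\qquad\hat\alpha_j=a_j-\frac{\lambda_j}{|\lambda|_2^2}\,S^*h_y(w,u_w),$$

$$\hat c_j=\int\big[f_j(y,u_w)+\eta_j\cdot u_w+\hat\alpha_j\cdot b(y,u_w)\big]+\Psi_j(y).$$

This map does not depend on $d$. Given $d$ and $w$, define $\xi(w)$ by $a_j=\alpha_j+\lambda_j|\lambda|_2^{-2}\mathcal B_2(w)$, where $\mathcal B_2$ is the second component of $\mathcal B$. Then $\xi(\cdot)$ is of class $C^1$ and $w(\xi(w))=w$. Substitution gives, for $w\in\mathcal W_R$,

$$\|\Xi(\xi(w))-d\|\le C\|\mathcal R(w)\|.\tag{5.1}$$

Let $K=K_R^{m+2}\times\{\lambda':1/R\le|\lambda|\le R\}$. On $K$, the map $w(\cdot)$ is Lipschitz with values in some $\mathcal W_{R'}$. By Lemma 2.3(c), the difference quotients of $\xi\mapsto h_w(w,u_w)$ are dominated. By Lemma 2.5, the map $\mathcal K=I-\Xi$ satisfies the hypothesis of Lemma 5.2.

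For the $\Gamma_i$ we take the components of

$$\xi\mapsto\int g\,h_w(w,u_w),$$

with $g$ in a countable dense subset of $C(X)$. For $\Lambda$ we take the union of the unit sphere and the coordinate hyperplanes. Since $E$ is dense in $C(X)^n$, a nondegenerate Gaussian measure on $\mathcal D$ induces one on $B$. Hence, for almost every $d$, the conclusions of Lemma 5.2 hold for all $R$, all active sets and both values of $\lambda_0$. Fix such a $d$.

A multiplier with $\lambda_0=0$ could be scaled to $|\lambda'|=1$, which is excluded. So every extremal is normal. Since the coordinate hyperplanes are excluded too, strict complementarity holds.

Now fix an extremal and a multiplier with $\bar\lambda_0=1$. Take $R$ so large that $\xi(\bar w+q)\in K$ for all $q$ in the unit ball of $W_E$.

(ii) *The curvature measure exists.* Let $q\in\mathbb R^{2n+m}$, and let $g$ belong to the countable set above. Since minimizers are unique a.e., Danskin's formula and dominated convergence give

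$$\frac d{dt}\int g\,\min_Uh(\bar w+tq,\cdot)=q\cdot\int g\,h_w(\bar w+tq,u_{\bar w+tq}).$$

By the differentiability of the $\Gamma_i$, the last integral has a derivative at $t=0$ that is linear in $q$. Consequently

$$t^{-2}\int g\,\Big[h(\bar w+tq,\bar u)-\min_Uh(\bar w+tq,\cdot)\Big]$$

converges to a quadratic form in $q$. By the first part of Lemma 3.1, the bracket is $\omega(\cdot,-tq)+o(t^2)$ in $L^1$. The positive measures $t^{-2}\omega(\cdot,-tq)\mu$ have bounded mass by (2.4) and (2.5). So the convergence extends to all $g\in C(X)$. Polarization and the Riesz theorem give (R2).

(iii) *The Jacobi equation.* Let $q\in W_E$ and $u_t=u_{\bar w+tq}$. Then

$$h_w(\bar w+tq,u_t)-\bar h_w=D(u_t)+t\,\bar h_{ww}q+o(t)\quad\text{in }L^r.$$

Lemmas 3.1 and 2.5 yield

$$\lim_{t\downarrow0}\frac{\mathcal R(\bar w+tq)}t=\mathcal B'(\bar w)q-\mathcal S(\bar h_{ww}q\,\mu-Mq)=:\mathcal R'q.$$

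This formula defines a bounded operator on $W$. Divide (5.1), at $w=\bar w+tq$, by $t$. The operator $\Xi'(\xi(\bar w))$ is invertible, and $\xi'(\bar w)$ has a bounded left inverse. We obtain $\|q\|\le C\|\mathcal R'q\|$ on $W_E$, and by density on $W$.

Suppose that $\phi\in C_{\bar u}$ solves (3.9), and put $\sigma=M\phi$. Then

$$q:=-\phi=\Big(z,\ \pi+\sum_{j\ge1}s_jp_j(\bar u),\ s\Big).$$

The first two components of $\mathcal R'q$ vanish by (3.5) and (2.2). Up to sign, the remaining ones are

$$\sigma_j^\lambda(X)+\int\alpha_j\cdot(\bar b_yz\,d\mu+d\sigma^p)+\int\bar f_{j,y}\cdot z+\Psi_j'(\bar y)z.$$

Testing (2.2) with $\bar b_yz\,\mu+\sigma^p$ identifies this expression with $\langle\phi_j,\phi\rangle_M=0$. Thus $\mathcal R'q=0$, and (R3) follows.

(iv) *Finiteness.* Return to the full problem. The triples $w$ associated with extremals and multipliers of norm one lie in one $\mathcal W_R$. By Lemma 2.3(c) they form a closed, hence compact, set. Normality bounds $\lambda_0$ away from zero on it. The set therefore remains compact, and contained in some $\mathcal W_{R'}$, after normalization to $\lambda_0=1$.

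If it were infinite, a sequence of distinct elements would converge to one of its points. By strict complementarity at the limit, the active sets would eventually coincide with that of the limit. This contradicts the isolatedness in Lemma 5.2.

Finally, the multipliers with $\lambda_0=1$ of a given extremal form a convex set. Since this set is finite, it is a singleton. This completes the proof of (R1). ∎

Combining Theorems 2.2, 2.4 and 5.1 with Lemma 2.1 and Corollary 4.2, we arrive at the main result.

**Corollary 5.3.** *Assume* (A1)–(A3), *and let $0\le\gamma<\gamma_0$. There is a prevalent set of $\eta\in C^{0,\gamma}(X)^{(m+1)k}$ such that, for each $\eta$ in this set and almost every $d\in\mathcal D$, the following hold.*

1. *If* (P) *is feasible, it has a solution.*
2. (P) *has finitely many extremals, and hence finitely many $L^1$-local solutions. Each extremal is normal, its multiplier with $\lambda_0=1$ is unique and strictly complementary, and its curvature measure exists.*
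3. *A feasible control $\bar u$ is an $L^1$-local solution if and only if it is an extremal and $Q\ge0$ on $C_{\bar u}$. In that case the coercivity and quadratic growth properties* (c) *and* (d) *of Corollary* 4.2 *hold.*

## 6. Application to Some Optimal Control Problems

In the following examples, all integrands have the smoothness required in (A2), and $U$ is any nonempty compact set. For $E$ we may take the restrictions to $X$ of the $C^2$ functions on a cube containing $X$. Continuous bounds $u_a(x)<u_b(x)$ are reduced to a fixed interval by an affine substitution.

### 6.1. Control of ordinary differential equations

Let $X=[0,T]$ with Lebesgue measure, and put

$$(Sv)(t)=\int_0^tv,\qquad(S^*v)(t)=\int_t^Tv.$$

Then (1.1) is the system $y'=b(t,y,u)+\beta'$, $y(0)=\beta(0)$. Assumption (A1) holds with $r=2$ and $\kappa=1/2$. For $\Psi_j(y)=\psi_j(y(T))$, we take for $P_j(y)$ the constant function $\nabla\psi_j(y(T))$. If $|b|\le C(1+|y|)$ for $u\in U$, Gronwall's lemma gives (A3). Thus Corollary 5.3 applies.

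### 6.2. Boundary control of an elliptic equation

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded Lipschitz domain. Take $X=\bar\Omega$, $n=1$, and let $\mu$ be the surface measure on $\partial\Omega$. Let $Sv=S^*v$ be the solution of

$$-\Delta y+y=0\ \text{ in }\Omega,\qquad\partial_\nu y=v\ \text{ on }\partial\Omega.$$

For large $r$, the map $S:L^r(\partial\Omega)\to C^{0,\kappa}(\bar\Omega)$ is bounded for some $\kappa>0$ [20]. This gives (A1). If $b_y\le0$, then monotonicity, truncation and the maximum principle give (A3), with $|y-\beta|\le S|b(\cdot,\beta,u)|$.

We admit the observations

$$\Psi_j(y)=\int_\Omega g_j(x,y)\,dx+\int_\Omega\psi_j(x,y)\,d\mu_j,$$

where the finite signed measures $\mu_j$ have compact support in $\Omega$. Solutions of $-\Delta y+y=0$ are reproduced by convolution with a suitably normalized radial mollifier $\varrho$ of small support. Hence (A2) holds if $P_j(y)$ is the solution of the homogeneous Neumann problem with the bounded right-hand side

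$$g_{j,y}(\cdot,y)+\varrho*\big(\psi_{j,y}(\cdot,y)\,\mu_j\big).$$

Corollary 5.3 therefore holds in every dimension, including problems with finitely many state constraints at interior points.

### 6.3. Distributed control of a parabolic equation

Let $\Omega$ be a bounded Lipschitz domain, $X=\bar\Omega\times[0,T]$ with Lebesgue measure, and $n=1$. Let $Sv$ solve

$$y_t-\Delta y=v,\qquad\partial_\nu y=0,\qquad y(0)=0,$$

and let $S^*$ be the corresponding backward operator. For large $r$, both map $L^r$ boundedly into a Hölder space on $X$ [11]. Again, $b_y\le0$ gives (A3).

For $\Psi_j(y)=\int_\Omega g_j(x,y(x,T))\,dx$, let $P_j(y)$ be the backward solution with zero source and final value $g_{j,y}(\cdot,y(\cdot,T))$. The Neumann heat semigroup is strongly continuous on $C(\bar\Omega)$ [20], so (A2) holds. Thus Corollary 5.3 applies in every dimension.

In both PDE examples, point observations lying in the control region are not covered, since they violate (A2).

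We close with two limitations that cannot be removed.

**Remark 6.1.** The space $C^{0,\gamma}$ cannot be replaced by $C^2$. In Section 6.1, take

$$T=1,\quad m=0,\quad U=[-1,1],\quad b=u,\quad f_0=y^2-u^2,\quad\Psi_0=0.$$

Let $\eta,\alpha_0,\beta$ have $C^2$ norms at most $\varepsilon\le1/4$. Suppose that $u$ is an ordinary extremal, and put $s(t)=\eta(t)+\alpha_0(t)+2\int_t^1y$. The minimum condition gives $|u|=1$ and $us\le0$, while

$$s''=(\eta+\alpha_0)''-2\beta'-2u.$$

Hence $|s''|\ge1$ and $ss''\ge0$ a.e. Between two zeros of $s$ we would have $\int s'^2\le0$, which is impossible. So $s''$ has constant sign on an interval of length $1/2$, and $\int_0^1s'^2\ge1/96$. On the other hand, $s(1)$ and $s'(0)$ are $O(\varepsilon)$, so that

$$\int_0^1s'^2\le[ss']_0^1=O(\varepsilon).$$

For small $\varepsilon$, the problem therefore has no $L^1$-local solution at all.

**Remark 6.2.** The norm of $L^1$ in the growth estimate cannot be replaced by that of $L^q$ with $q>1$. Take the same example with $f_0=0$, so that $F_0(u)=\int(\eta+\alpha_0)u$, and let $\eta$ be regularizing.

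By (2.6), applied to constant shifts of $\alpha_0$, the distribution of $\eta+\alpha_0$ has a density. Hence, for a set of constants $a$ of positive measure, the sets $\{|\eta+\alpha_0+a|\le t\}$ have measure comparable to $t$ as $t\downarrow0$. Reversing the optimal control on such a set costs $O(t^2)$, whereas the squared $L^q$-distance is comparable to $t^{2/q}$.

Quadratic growth in $L^q$ thus fails on a subset of positive measure of every line $\alpha_0+\mathbb R$. In this example the classical Hessian vanishes, and the growth is accounted for entirely by the curvature measure.
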